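# SHARP LIMITS OF AN EXPLICIT VISCOSITY ALGORITHM FOR EQUILIBRIUM PROBLEM SYSTEMS: INCONSISTENT DATA AND LARGE STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Ebrahimi proved strong convergence of a viscosity algorithm that averages $k$ equilibrium resolvents and then takes an integral mean of a nonexpansive semigroup. They assume a common solution and a bound on the step. We determine how far each assumption can be relaxed when the step is constant.

Drop the common solution, pose the equilibrium problems on a bounded set, and keep the step admissible. The algorithm then converges weakly for all data whose semigroup has a given fixed point set $K$ if and only if the boundary of $K$ contains no segment. In infinite dimensions it converges strongly for all such data only if $K$ is the whole space. In finite dimensions, the possible cluster sets with more than one point are exactly the continua whose convex hull lies in the boundary of $K$.

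When a common solution exists, the exact threshold for the step is the least positive root of $\sum_i 2\mu_i/(4\mu_i-r)=k$, where the $\mu_i$ are the inverse strong monotonicity constants. The root itself is admissible exactly when the $\mu_i$ are not all equal.

*Key words and phrases.* Nonexpansive semigroup, equilibrium problem system, inconsistent problem, cluster set, sharp step size.

## 1. Preliminaries

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto $C$. We write $\operatorname{bd}K$ for the boundary of $K$ in $H$. Segments are always nondegenerate.

A *nonexpansive semigroup* $S=\{T(s):s\ge0\}$ on a closed convex set consists of nonexpansive self-maps with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its common fixed point set is $F(S)$, and its means are
$$M_tz=\frac1t\int_0^tT(s)z\,ds .$$
A map $\Psi$ is *$\mu$-inverse strongly monotone* if $\langle\Psi x-\Psi y,x-y\rangle\ge\mu\|\Psi x-\Psi y\|^2$.

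Bifunctions $F$ on $C\times C$ satisfy the usual conditions: $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, upper hemicontinuity in $x$, and convexity and lower semicontinuity in $y$. For $r>0$ and $x\in H$ there is then a unique $z=T_rx\in C$ with
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad(y\in C),$$
and $T_r$ is firmly nonexpansive [8]. For every $r$, the fixed point set of $T_r(I-r\Psi)$ is
$$GEPS(F,\Psi)=\{x\in C:F(x,y)+\langle\Psi x,y-x\rangle\ge0\text{ for all }y\in C\}.$$

Shimizu and Takahashi [17] approximated points of $F(S)$ by
$$x_{n+1}=\alpha_nx+(1-\alpha_n)M_{t_n}x_n .$$
Plubtieng and Punpaeng [15] added a contraction and a relaxation term. Kamraksa and Wangkeeree [14] included a generalized equilibrium step, and Buong and Duong [6] placed the bifunction and the semigroup on different sets. Sahebi and Ebrahimi [16] treated systems, in the following setting.

Fix $k\ge1$ and $\mu_1,\dots,\mu_k>0$, and put $\mu=\min_i\mu_i$. A *problem* consists of:

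- nonempty closed convex sets $C_1,C_2\subset H$;
- bifunctions $F_i$ on $C_1\times C_1$, with resolvents $T_r^i$, and $\mu_i$-inverse strongly monotone maps $\Psi_i:H\to H$;
- a nonexpansive semigroup $S$ on $C_2$ with $F(S)\ne\emptyset$;
- a $\rho$-contraction $f$ of $H$, a bounded linear $A$ with $\langle Ax,x\rangle\ge\lambda\|x\|^2$, and $0<\gamma<\lambda/\rho$.

Put $U_r^i=T_r^i(I-r\Psi_i)$, $W_r=\frac1k\sum_iU^i_r$ and $\Omega=F(S)\cap\bigcap_iGEPS(F_i,\Psi_i)$. Starting from $x_1\in H$, the algorithm is
$$\begin{cases}\Lambda_n=M_{t_n}P_{C_2}W_{r_n}x_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\Lambda_n.\end{cases}\tag{1.1}$$
We always assume that $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$, $t_n>0$, and:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $r_{n+1}-r_n\to0$ and $0<\inf r_n\le\sup r_n<\infty$;
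- (C4) $t_n\to\infty$ and $\sup|t_{n+1}-t_n|<\infty$.

Since $A-\gamma f$ is Lipschitz and strongly monotone, each nonempty closed convex set $Z$ contains a unique $\bar x_Z$ with $\langle(A-\gamma f)\bar x_Z,\bar x_Z-x\rangle\le0$ for all $x\in Z$.

**Theorem 1.1** ([16, Theorem 3.2])**.** *If $\Omega\ne\emptyset$ and $\sup r_n<2\mu$, then $x_n\to\bar x_\Omega$.*

Both hypotheses are violated in the numerical examples of [16], which nevertheless report convergence. All three use $r_n>2\mu$. In the third, the first equilibrium problem has the unique solution $1$, while $F(S)=\{0\}$. We ask how much of each hypothesis is needed.

For $0<r<4\mu$ put
$$\kappa_i(r)=\frac{2\mu_i}{4\mu_i-r},\qquad\kappa(r)=\frac1k\sum_i\kappa_i(r),$$
and define $r_*$ by $\kappa(r_*)=1$. Then $r_*\ge2\mu$, with equality exactly when all $\mu_i$ coincide. Let
$$J=(0,r_*)\ \text{ if all }\mu_i\text{ coincide},\qquad J=(0,r_*]\ \text{ otherwise}.$$
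Our answers are as follows.

1. Let $r_n\equiv r\in J$, and consider all problems with $C_1$ bounded and $F(S)=K$. Weak convergence holds for all of them exactly when $\operatorname{bd}K$ contains no segment. We also settle strong convergence and, in finite dimensions, find all cluster sets with more than one point (Corollaries 4.1 and 4.2). These answers are the same for every choice of $\alpha_n,\beta_n,t_n$.
2. The constant steps for which the conclusion of Theorem 1.1 always holds when $\Omega\neq\emptyset$ are exactly those in $J$ (Corollary 4.3).

The main construction is Theorem 3.4, which makes the iterates follow a prescribed curve.

Inconsistent projection methods are surveyed in [7]. The closest precedent we know for the first answer is due to De Bernardi and Miglierina [10]. They prove stability of perturbed alternating projections under a rotundity condition, and they give a planar example that oscillates along a flat side. Their sets change from step to step, whereas our data are fixed and the flat set is arbitrary. Related examples are the oscillating limit cycles of [9], the nonconvex example with a continuum of cluster points in [4], and Baillon's gradient flow that converges only weakly [2].

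For the second answer, the averagedness of $W_r$ for $r<r_*$ follows from Bartz, Dao and Phan [3, Propositions 2.4 and 2.5]. Huang, Ryu and Yin [13] used complex multipliers to prove tightness of averagedness constants. What we add is the endpoint and the divergence beyond it. Without the semigroup and $P_{C_2}$, enough under-relaxation makes $W_r$ averaged for any $r<4\mu$ [3]. In (1.1), no choice of $\beta_n$ moves the threshold.

## 2. Preliminaries and Lemmas

The point $u=U_r^ix$ satisfies $u=T^i_s\big(u+\frac sr(x-u)-s\Psi_ix\big)$. Hence
$$\|U_r^ix-U_s^ix\|\le|1-s/r|\,\|x-U_r^ix\|.\tag{2.1}$$
Also, if $\|y(s)\|\le B$ for all $s$, then
$$\Big\|\frac1t\int_0^ty-\frac1{t'}\int_0^{t'}y\Big\|\le\frac{2B|t-t'|}{t}.\tag{2.2}$$

**Lemma 2.1** ([17])**.** *If $F(S)\neq\emptyset$ and $h\ge0$, then $\|T(h)M_tz-M_tz\|\to0$ as $t\to\infty$, uniformly on bounded subsets of $C_2$.*

**Lemma 2.2** ([12])**.** *If $T$ is nonexpansive on a closed convex set, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

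**Lemma 2.3** ([18])**.** *Let $\{x_n\},\{z_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$ and $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+o(1)$. Under (C2), $z_n-x_n\to0$.*

**Lemma 2.4** ([19])**.** *Let $b_n\ge0$ and $b_{n+1}\le(1-\varepsilon_n)b_n+\varepsilon_n\delta_n$, where $\varepsilon_n\in[0,1]$, $\sum\varepsilon_n=\infty$ and $\limsup\delta_n\le0$. Then $b_n\to0$.*

**Lemma 2.5** ([5])**.** *Let $\psi:H\to\mathbb R$ be convex and continuous. Initial value problems for $\dot y\in-\partial\psi(y)$ are uniquely solvable. They define a nonexpansive semigroup on $H$, the subgradient flow, whose fixed point set is $\operatorname{argmin}\psi$. The map $I-(I+\partial\psi)^{-1}$ is firmly nonexpansive on $H$ and is the gradient of a convex function.*

**Lemma 2.6.** *For $r\in J$, the map $W_r$ is nonexpansive. If $\sup r_n\in J$, $\{x_n-y_n\}$ is bounded, and $\|x_n-y_n\|-\|W_{r_n}x_n-W_{r_n}y_n\|\to0$, then*
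$$(I-U^i_{r_n})x_n-(I-U^i_{r_n})y_n\to0\quad\text{for every }i.$$

**Proof.** Put $d=x-y$, $e_i=d-(U_r^ix-U_r^iy)$, $e=\frac1k\sum e_i$ and $g_i=\Psi_ix-\Psi_iy$. Firm nonexpansiveness and inverse strong monotonicity give
$$a_i:=\langle e_i-rg_i,d-e_i\rangle\ge0,\qquad b_i:=\langle g_i,d\rangle-\mu_i\|g_i\|^2\ge0 .$$
Let $\delta_i=a_i+rb_i+r\mu_i\|g_i-e_i/(2\mu_i)\|^2$. Expansion yields
$$2\langle e_i,d\rangle=\|e_i\|^2/\kappa_i+2\delta_i,\tag{2.3}$$
and therefore
$$\|d\|^2-\|W_rx-W_ry\|^2=(1-\kappa)\|e\|^2+\frac1k\sum_i\Big(\frac{\|e_i-\kappa_ie\|^2}{\kappa_i}+2\delta_i\Big).$$
For $r\in J$ every term on the right is nonnegative, so $W_r$ is nonexpansive.

Along the given sequences every term tends to zero, so it suffices to prove $e\to0$. By a subsequence argument we may assume $r_n\to r$. If $r<r_*$, the first term gives $e\to0$.

If $r=r_*$, the $\mu_i$ do not all coincide, so $\kappa_i(r_*)\ne1$ for some $i$. From $b_i\to0$ and $g_i-e_i/(2\mu_i)\to0$ we get $2\langle e_i,d\rangle-\|e_i\|^2\to0$. Comparison with (2.3) gives $e_i\to0$, and then $e\to0$. □

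Let $K$ be closed and convex, $q\in K$, and $E$ a closed linear subspace. We call $q+E$ *tangent* to $K$ if there are unit vectors $u_j\perp E$ with
$$\sup_{y\in K}\langle y-q,u_j\rangle\to0 .$$
Supporting hyperplanes are tangent. The wider notion is needed because, in infinite dimensions, a boundary segment may lie in no supporting hyperplane.

**Lemma 2.7.** *If $\operatorname{bd}K$ contains a segment, then some tangent line contains a segment of $K$.*

**Proof.** If $K$ has interior, a supporting hyperplane at the midpoint of the segment contains the whole segment. If $K$ lies in a closed hyperplane, use its normal.

Otherwise $K$ has empty interior and contains a triangle. Put the origin at its centroid. In the plane of the triangle, let $D$ be the closed set of unit vectors $e$ with $[0,\infty)e\subset K$. The circle is connected, so it is not the disjoint union of $D$ and $-D$. Hence there is a unit vector $e$ in this plane such that either $\mathbb Re\subset K$ or $K\cap\mathbb Re$ is bounded.

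Take $z_j\notin K$ with $z_j\to0$, and let $u_j$ be the unit vector along $z_j-P_Kz_j$. Then $\sup_K\langle\cdot,u_j\rangle\le\|z_j\|\to0$. Since $K$ contains small multiples of $\pm e$, we have $\langle e,u_j\rangle\to0$.

If $\mathbb Re\subset K$, then $u_j\perp e$ already. In the bounded case, separation gives vectors $w_\pm$ with $\langle e,w_\pm\rangle=\pm1$ and $\sup_K\langle\cdot,w_\pm\rangle<\infty$. Add $|\langle e,u_j\rangle|w_\pm$ to $u_j$, with the sign that makes the sum orthogonal to $e$, and normalize. In both cases $\mathbb Re$ is tangent. □

**Lemma 2.8.** *Let $0\in K$ and let $E$ be tangent to $K$. There are $c_0,c_1,\ldots\in E^\perp$ and $\delta_m>0$ such that, with $v_m=c_{m-1}-c_m$, we have $\|c_m\|,\|v_m\|\le2^{-m}$ and*
$$\langle y-c_m,v_m\rangle\le-\delta_m\quad\text{for }m\ge1,\ y\in K\cup\{c_l:l>m\},\tag{2.4}$$
$$d_m:=\operatorname{dist}(0,\operatorname{conv}\{c_0,\dots,c_m\})>0.\tag{2.5}$$

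**Proof.** If $\{u_j\}$ has a weak cluster point $\nu\ne0$, then $\nu\perp E$ and $\langle\cdot,\nu\rangle\le0$ on $K$. Take $c_m=2^{-m}\nu$.

Otherwise $u_j\rightharpoonup0$. Pass to a subsequence with
$$\sup_K\langle\cdot,u_j\rangle\le2^{-j-5},\qquad\sum_{j\ne l}|\langle u_j,u_l\rangle|\le\tfrac1{14}.$$
Put $v_m=2^{-m-1}(u_m+u_{m+1})$ and $c_m=\sum_{l>m}v_l$. Then
$$\langle v_{m+1},v_m\rangle\ge\tfrac{11}{14}2^{-2m-3},\qquad\sum_{l\ge m+2}|\langle v_l,v_m\rangle|\le\tfrac4{14}2^{-2m-3}.$$
Thus $\langle c_m-c_l,v_m\rangle\ge2^{-2m-4}$ for $l>m$, and in the limit $\langle c_m,v_m\rangle\ge2^{-2m-4}$. On $K$ we have $\langle\cdot,v_m\rangle\le2^{-2m-5}$. This proves (2.4) with $\delta_m=2^{-2m-5}$.

A convex combination of $c_0,\dots,c_m$ has the form $\sum a_ju_j$, with summable $a_j\geq0$ not all zero. Its squared norm is at least $\frac{13}{14}\sum a_j^2>0$. Compactness gives (2.5). □

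## 3. Explicit viscosity iterative algorithm

We first prove the convergence statements, and then construct the examples that limit them. The first proof adapts the argument of [16].

**Theorem 3.1.** *Assume that*

- *$\sup r_n\in J$,*
- *either $C_1$ is bounded, or some $p\in F(S)$ is fixed by every $W_{r_n}$.*

*Then*

(i) *$\{x_n\}$ is bounded;*

(ii) *$x_n-\Lambda_n\to0$ and $x_{n+1}-x_n\to0$;*

(iii) *every weak cluster point of $\{x_n\}$ lies in $F(S)$.*

**Proof.** (i) If $C_1$ is bounded, so is $\{\Lambda_n\}$, and $\|x_{n+1}\|\le(\beta_n+\alpha_n\gamma\rho)\|x_n\|+O(1)$. This gives boundedness, without using $\sup r_n\in J$.

In the second case, fix $\lambda'\in(\gamma\rho,\lambda)$ and put $\eta=\lambda'-\gamma\rho$. Since $\|I-\tau A\|^2\le1-2\tau\lambda+\tau^2\|A\|^2$, for large $n$ we have
$$\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\lambda'.$$
Also $\|\Lambda_n-p\|\le\|x_n-p\|$. Hence
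$$\|x_{n+1}-p-\alpha_n(\gamma f(p)-Ap)\|\le(1-\eta\alpha_n)\|x_n-p\|,\tag{3.1}$$
and boundedness follows by induction. In both cases,
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Lambda_n+O(\alpha_n).\tag{3.2}$$

(ii) The maps $U^i_\mu$ are nonexpansive, so (2.1) shows that $x_n-U^i_{r_n}x_n$ is bounded. Lemma 2.6, (2.1), (2.2), (C3) and (C4) now give $\|\Lambda_{n+1}-\Lambda_n\|\le\|x_{n+1}-x_n\|+o(1)$. Apply Lemma 2.3 to (3.2).

(iii) This follows from (ii) and Lemmas 2.1 and 2.2. □

**Theorem 3.2.** *Let $\sup r_n\in J$. Let $Z=\Omega$, or let $r_n\equiv r$ and $Z=F(S)\cap\operatorname{Fix}W_r$. If $Z\ne\emptyset$, then $x_n\to\bar x_Z$.*

**Proof.** Put $p=\bar x_Z$. By Theorem 3.1,
$$\|x_n-p\|\ge\|W_{r_n}x_n-p\|\ge\|\Lambda_n-p\|=\|x_n-p\|-o(1).$$
Apply Lemma 2.6 with $y_n=p$. In the first case $x_n-U^i_{r_n}x_n\to0$, so $x_n-U^i_\mu x_n\to0$ by (2.1). In the second case, averaging over $i$ gives $x_n-W_rx_n\to0$. By Lemma 2.2 and Theorem 3.1(iii), all weak cluster points lie in $Z$.

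With $h=\gamma f(p)-Ap$, it follows that $\limsup\langle h,x_n-p\rangle\le0$. By (3.1),
$$\|x_{n+1}-p\|^2\le(1-\eta\alpha_n)\|x_n-p\|^2+2\alpha_n\langle h,x_{n+1}-p\rangle .$$
Lemma 2.4 completes the proof. □

**Theorem 3.3.** *Let $r_n\equiv r\in J$, let $C_1$ be bounded, and put $K=F(S)$. Then $\{x_n\}$ converges strongly, or the convex hull of its weak cluster points lies in $\operatorname{bd}K$.*

**Proof.** If $K$ has empty interior, this is Theorem 3.1(iii). So let $K$ contain a closed ball of centre $q$ and radius $\delta$.

We recall the classical argument that orbits then converge strongly (see [5]). Let $y=T(s)z$ and $y'=T(s')z$ with $s<s'$. No point of the ball is farther from $y'$ than from $y$, which gives
$$2\delta\|y-y'\|\le\|y-q\|^2-\|y'-q\|^2 .$$
Thus $T(s)z$, and hence $M_tz$, converges strongly to a point $Qz\in K$. The map $R=QP_{C_2}W_r$ is nonexpansive, so $\operatorname{Fix}R$ is a convex subset of $K$.

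Let $x_{n_j}\rightharpoonup x$. We have
$$\|x_n-Rx\|\le\|x_n-\Lambda_n\|+\|x_n-x\|+\|M_{t_n}P_{C_2}W_rx-Rx\|=\|x_n-x\|+o(1).$$
On the other hand, $\|x_{n_j}-Rx\|^2-\|x_{n_j}-x\|^2\to\|x-Rx\|^2$. Hence $Rx=x$. If $\operatorname{Fix}R\subset\operatorname{bd}K$, we are done.

Otherwise $Rp=p$ for some $p\in\operatorname{int}K$. An orbit starting outside $K$ cannot converge to $p$, since it would first meet $\operatorname{bd}K$ and stop there. Therefore $P_{C_2}W_rp=p$. As $p\in\operatorname{int}C_2$, this forces $W_rp=p$, and Theorem 3.2 gives strong convergence. □

The next theorem is our main construction. Its convex functions are suprema of prescribed minorants, a familiar interpolation device. See [1] for smooth convex extension and [11] for convex flows along prescribed curves.

**Theorem 3.4.** *Fix parameters satisfying (C1)–(C4). Assume that*

- *$K$ is closed and convex, and $q+E$ is tangent to $K$,*
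- *$\sigma:[0,\infty)\to q+E$ is bounded and Lipschitz,*
- *every weak cluster point of $\sigma(s)$ as $s\to\infty$ lies in $K$.*

*Then there are a bounded closed convex set $C_1$, convex functions $g$ and $\psi$, and numbers $s_n\to\infty$ with $s_{n+1}-s_n\to0$, with the following properties. The map $\nabla g$ is $\mu_i$-inverse strongly monotone for every $i$. The function $\psi$ is Lipschitz, and its subgradient flow $S$ has $F(S)=K$. For $F_i=0$, $\Psi_i=\nabla g$, $C_2=H$, and all $A,f,\gamma,x_1$,*
$$\|x_n-\sigma(s_n)\|\to0 .$$

**Proof.** Since $C_1$ will be bounded, (3.2) will hold. We use $A$ and $f$ only through (3.2), which is invariant under translation, so assume $q=0$. Take $c_m,v_m,\delta_m,d_m$ from Lemma 2.8.

*Step 1. A slow motion along the path.* Choose $N_m\ge m$ such that
$$t_n\ge N_m\ \Longrightarrow\ \alpha_n+1/t_n\le d_m^3/m .$$
Choose $h_0,h_1,\ldots>0$ successively so that
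$$h_m\le\frac{\|v_{m+1}\|^2}{N_{m+2}}\quad(m\ge0),\qquad\frac{h_m}{h_{m-1}}\le\min\Big\{\frac{\delta_m}{2\|v_m\|^2},\ \frac1{1+2/\|v_{m+1}\|}\Big\}\quad(m\ge1).$$
In particular $h_0\le1$ and $h_m\le h_{m-1}/2$. For $m\ge1$ define
$$\ell_m(x)=h_m+(h_{m-1}-h_m)\frac{\langle x-c_m,v_m\rangle}{\|v_m\|^2}.$$
These affine functions are $1$-Lipschitz and constant along $E$. They satisfy:

- $\ell_m(c_{m-1})=h_{m-1}$ and $\ell_m(c_m)=h_m$;
- $\ell_m\le0$ on $K\cup\{c_l:l>m\}$, by (2.4);
- $\ell_m(c_l)\le h_{m-1}(1+2/\|v_m\|)\le h_l$ for $l\le m-2$.

Thus $\ell_j(c_l)\le h_l$ for all $j$ and $l$. Comparing values at the two endpoints, we get
$$\ell_m=\sup_j\ell_j\ge h_m\quad\text{on }[c_{m-1},c_m]+E.\tag{3.3}$$

Put $\tau_0=0$ and $\tau_m=\tau_{m-1}+\|v_m\|^2/(h_{m-1}-h_m)$. Then $\tau_{m-1}\ge N_m$ for $m\ge2$. Let $c(s)$ be piecewise affine with $c(\tau_m)=c_m$, so that $\dot c=-\nabla\ell_m$ on $(\tau_{m-1},\tau_m)$. Set
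$$\bar c(t)=\frac1t\int_0^tc(s)\,ds,\qquad a_n=\|\bar c(t_n)\|.$$
Then $\bar c(t)\to0$, and $d_m\le\|\bar c(t)\|\le1$ for $0<t\le\tau_m$. If $\tau_{m-1}<t_n\le\tau_m$ with $m\ge2$, then $\alpha_n+1/t_n\le a_n^3/m$. Hence
$$a_n\to0,\qquad\alpha_n+1/t_n=o(a_n^3).\tag{3.4}$$

*Step 2. The semigroup.* Put $\xi(t)=\sigma(-\log\|\bar c(t)\|)$ and
$$L_m=\overline{\operatorname{conv}}\big(K\cup\{\xi(t)+c(s):\tau_m\le s\le t\}\big)\qquad(m\ge1).$$
We claim that $\bigcap L_m=K$. If $x\notin K$, choose $w$ and $b$ with $\sup_K\langle\cdot,w\rangle<b<\langle x,w\rangle$. The points $\xi(t)+c(s)$ are bounded, and their weak cluster points as $s,t\to\infty$ lie in $K$. So $\langle\cdot,w\rangle\le b$ on $L_m$ for large $m$, which proves the claim.

Let $B=1+\sup\|\sigma\|$ and
$$\psi(x)=\sup_{m\ge1}\max\Big\{\ell_m(x),\ \frac{h_m}B\operatorname{dist}(x,L_m)\Big\}.$$
This function is convex, $1$-Lipschitz and nonnegative, and it vanishes exactly on $K$. Its subgradient flow therefore has $F(S)=K$.

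Consider $y=\xi(t)+c(s)$ with $s\le t$ and $\tau_{m-1}<s<\tau_m$. For $j<m$ we have $y\in L_j$. For $j\ge m$ we have $h_j\operatorname{dist}(y,L_j)/B\le h_m$, because $0\in L_j$. By (3.3), $\psi(y)=\ell_m(y)$, so $-\dot c(s)=\nabla\ell_m\in\partial\psi(y)$. Uniqueness in Lemma 2.5 gives $T(s)(\xi(t)+c_0)=\xi(t)+c(s)$ for $s\le t$. Consequently
$$M_t(\xi(t)+c_0)=\xi(t)+\bar c(t).\tag{3.5}$$

*Step 3. The equilibrium problem.* For $z\in E^\perp$ with $0<\|z\|\le1$, put
$$\sigma_z=\sigma(-\log\|z\|),\qquad y_z=\sigma_z+z/2,\qquad p_z=\sigma_z+z .$$
There is $L\ge1$ such that $\|z'\|\,\|y_z-y_{z'}\|\le L\|z-z'\|$ for all such $z,z'$. Indeed, if $\|z\|\ge\|z'\|/2$, then $\big|\log\|z\|-\log\|z'\|\big|\le2\|z-z'\|/\|z'\|$, and $\sigma$ is Lipschitz. Otherwise $\|z'\|\le2\|z-z'\|$, and $\sigma$ is bounded.

Let $\varepsilon=1/(8L^2)$ and
$$\varphi_z(x)=\tfrac12\langle z,x\rangle-\tfrac18\|z\|^2+\varepsilon\|z\|^2\|x-y_z\|^2,\qquad\varphi=\sup_z\varphi_z .$$
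The function $\varphi$ is convex and bounded on bounded sets, hence continuous. Moreover,
$$\varphi_z(y_z)-\varphi_{z'}(y_z)=\tfrac18\|z-z'\|^2-\varepsilon\|z'\|^2\|y_z-y_{z'}\|^2\ge0 .$$
Thus $\varphi(y_z)=\varphi_z(y_z)$, and for all $y$,
$$\varphi(y)\ge\varphi(y_z)+\langle z/2,y-y_z\rangle+\varepsilon\|z\|^2\|y-y_z\|^2.\tag{3.6}$$

Let $\bar\mu=\max\{\mu_1,\dots,\mu_k,\sup r_n\}$ and $\Psi=\bar\mu^{-1}\big(I-(I+\partial\varphi)^{-1}\big)$. By Lemma 2.5, $\Psi=\nabla g$ with $g$ convex, and $\Psi$ is $\bar\mu$-inverse strongly monotone. Since $z/2\in\partial\varphi(y_z)$, we have $\Psi p_z=z/(2\bar\mu)$.

Write any $x\in H$ as $y+w$ with $w\in\partial\varphi(y)$. By (3.6), $\langle w-z/2,y-y_z\rangle\ge\varepsilon\|z\|^2\|y-y_z\|^2$. Therefore
$$\bar\mu\langle\Psi x-\Psi p_z,x-p_z\rangle\ge\varepsilon\|z\|^2\|y-y_z\|^2+\|w-z/2\|^2\ge\tfrac12\varepsilon\|z\|^2\|x-p_z\|^2 .$$
For $r\le\bar\mu$ we also have
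$$\|(I-r\Psi)x-(I-r\Psi)p_z\|^2\le\|x-p_z\|^2-r\langle\Psi x-\Psi p_z,x-p_z\rangle .$$

Take $C_1=c_0+\overline{\operatorname{conv}}\,\sigma([0,\infty))$, $F_i=0$ and $\Psi_i=\Psi$, so that $W_r=P_{C_1}(I-r\Psi)$. The point $(I-r\Psi)p_z$ lies in $\sigma_z+E^\perp$, so its projection onto $C_1$ is $\sigma_z+c_0$. With $\theta=\varepsilon\inf r_n/(4\bar\mu)$, the last two inequalities give
$$\|W_{r_n}x-(\sigma_z+c_0)\|\le(1-\theta\|z\|^2)\|x-p_z\|.\tag{3.7}$$

*Step 4. The iterates.* Put $s_n=-\log a_n$ and $p_n=\sigma(s_n)+\bar c(t_n)$. By (3.5), and (3.7) with $z=\bar c(t_n)$,
$$\|\Lambda_n-p_n\|\le(1-\theta a_n^2)\|x_n-p_n\|.$$
By (2.2), (C4) and (3.4), $\|\bar c(t_{n+1})-\bar c(t_n)\|=o(a_n^3)$. Hence $s_{n+1}-s_n=o(a_n^2)$ and $\|p_{n+1}-p_n\|=o(a_n^2)$. Now (3.2) yields
$$\|x_{n+1}-p_{n+1}\|\le\big(1-(1-\beta_n)\theta a_n^2\big)\|x_n-p_n\|+o(a_n^2).$$
By (C1) and (3.4), $\sum a_n^2=\infty$. Lemma 2.4 gives $x_n-p_n\to0$. Since $\bar c(t_n)\to0$, the proof is complete. □

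We turn to steps outside $J$.

**Theorem 3.5.** *Fix parameters satisfying (C1)–(C4).*

(i) *If $\inf r_n>r_*$, there are a problem in the plane with $\Omega=\{0\}$ and a point $x_1$ for which $\|x_n\|\to\infty$.*

(ii) *If all $\mu_i$ coincide, $r_n\equiv2\mu$ and $\inf\alpha_nt_n>0$, there are a problem in the plane with $\Omega=\{0\}$ and a point $x_1$ for which $\|x_n\|\ge1$ for all $n$.*

**Proof.** Let $H=C_1=\mathbb C$ and $C_2=\{\operatorname{Im}z\ge0\}$. For a speed $v>0$ to be chosen, put
$$T(s)(|z|e^{\mathrm i\vartheta})=|z|e^{\mathrm i\max\{\vartheta-vs,0\}}\qquad(0\le\vartheta\le\pi).$$
This semigroup preserves moduli and does not increase differences of arguments, so it is nonexpansive. Since $T(s)z=|z|$ for $s\ge\pi/v$,
$$\operatorname{Re}M_tz\ge\Big(1-\frac{2\pi}{vt}\Big)|z|.\tag{3.8}$$
Take $x_1=1$ and $A=\lambda I$ with $\lambda=(1-\sup\beta_n)/2$. Then $1-\beta_n-\lambda\alpha_n\ge\lambda$.

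(i) Choose $r_0\in(r_*,4\mu)$ with $r_0\le\inf r_n$. Write $\kappa_j=\kappa_j(r_0)$ and $\kappa=\kappa(r_0)>1$. Put $b_j=r_0\kappa_j/(2\mu_j)$ and $a_j=\kappa_j-b_j$. For real $\varepsilon$ define
$$F_j(x,y)=\langle\mathrm i\varepsilon a_jx,y-x\rangle,\qquad\Psi_jx=\zeta_jx,\qquad\zeta_j=\frac{\mathrm i\varepsilon b_j}{1+\mathrm i\varepsilon\mu_jb_j}.$$
The $F_j$ satisfy the standing conditions. Since $\operatorname{Re}\zeta_j=\mu_j|\zeta_j|^2$, each $\Psi_j$ is $\mu_j$-inverse strongly monotone. The map $U_r^j$ is multiplication by
$$\frac{1-r\zeta_j}{1+\mathrm i\varepsilon ra_j}=1-\mathrm i\varepsilon r\kappa_j-\varepsilon^2(r\mu_jb_j^2+r^2a_j\kappa_j)+O(|\varepsilon|^3),$$
uniformly for $r\in[r_0,\sup r_n]$. So $W_r$ is multiplication by a number $w(r)$ with
$$|w(r)|^2=1+\varepsilon^2r^2\phi(r)+O(|\varepsilon|^3),\qquad\phi(r)=\kappa^2-\frac2k\sum_j\Big(\frac{\mu_jb_j^2}r+a_j\kappa_j\Big).$$
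At $r=r_0$ the $j$th summand equals $\kappa_j^2\big(1-r_0/(4\mu_j)\big)=\kappa_j/2$. As $\phi$ is increasing, $\phi(r)\ge\kappa^2-\kappa>0$ for $r\ge r_0$.

Fix $\varepsilon<0$ close to $0$. Then $0<\arg w(r_n)<\pi/2$ and $|w(r_n)|\ge1+2\delta$ for some $\delta>0$ and all $n$. In particular $\Omega=\{0\}$. Take $f=0$, and choose $v$ so large that $(1+2\delta)\big(1-2\pi/(vt_n)\big)\ge1+\delta$ for all $n$.

If $x_n$ lies in the closed first quadrant, then $W_{r_n}x_n\in C_2$, and (3.8) gives $\operatorname{Re}\Lambda_n\ge(1+\delta)|x_n|$. So $x_{n+1}$ lies in that quadrant too, and
$$\operatorname{Re}x_{n+1}\ge(1+\lambda\delta-\lambda\alpha_n)\operatorname{Re}x_n .$$
Hence $\operatorname{Re}x_n\to\infty$.

(ii) Take $F_j=0$ and $\Psi_jx=(1-\mathrm i)x/(2\mu)$, which is $\mu$-inverse strongly monotone. Then $W_{2\mu}x=\mathrm ix$ and $\Omega=\{0\}$. Let $\gamma f\equiv2\lambda$, and choose $v$ with $2\pi/(vt_n)\le\lambda\alpha_n$ for all $n$. If $x_n$ lies in the closed first quadrant and $\operatorname{Re}x_n\ge1$, then $x_{n+1}$ lies in that quadrant, and
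$$\operatorname{Re}x_{n+1}\ge2\lambda\alpha_n+\beta_n+(1-\beta_n-\lambda\alpha_n)(1-\lambda\alpha_n)\ge1 .\qquad\square$$

## 4. Application

For a nonempty closed convex set $K\subset H$, let $\mathcal P(K)$ be the class of problems with $C_1$ bounded and $F(S)=K$, together with all starting points. No common solution is assumed.

**Corollary 4.1.** *Fix parameters satisfying (C1)–(C4) with $r_n\equiv r\in J$.*

(i) *Algorithm (1.1) converges weakly throughout $\mathcal P(K)$ if and only if $\operatorname{bd}K$ contains no segment.*

(ii) *It converges strongly throughout $\mathcal P(K)$ if and only if either $K=H$, or $\dim H<\infty$ and $\operatorname{bd}K$ contains no segment.*

**Proof.** Sufficiency in both parts follows from Theorems 3.1(i) and 3.3.

If $\operatorname{bd}K$ contains a segment, Lemma 2.7 provides a segment $[q-e,q+e]\subset K$ on a tangent line. Apply Theorem 3.4 to $\sigma(s)=q+(\sin s)e$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, every point of the segment is a strong cluster point of $\{x_n\}$. So weak convergence fails.

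Finally, let $\dim H=\infty$ and $z\notin K$. Put $q=P_Kz$ and $E=(z-q)^\perp$, and take an orthonormal sequence $\{e_j\}_{j\ge0}$ in $E$. Let $\sigma$ be piecewise affine with $\sigma(j)=q+e_j$. Then $\sigma(s)\rightharpoonup q$ and $\|\sigma(s)-q\|\ge1/\sqrt2$. Theorem 3.4 gives iterates with no strongly convergent subsequence. □

**Corollary 4.2.** *With the same parameters, let $\dim H<\infty$. A set $X$ with more than one point is the cluster set of (1.1) for some member of $\mathcal P(K)$ if and only if $X$ is compact and connected and $\operatorname{conv}X\subset\operatorname{bd}K$.*

**Proof.** In finite dimensions, a bounded sequence with $x_{n+1}-x_n\to0$ has a compact connected cluster set. Necessity therefore follows from Theorems 3.1 and 3.3.

Conversely, $X$ lies in a supporting hyperplane of $K$. This follows by separation if $K$ has interior, and otherwise $K$ itself lies in a hyperplane. Since $X$ is compact and connected, for each $m$ we can pass through a finite $1/m$-net of $X$ by steps of length at most $1/m$ between points of $X$. Concatenating these chains gives $z_j\in X$ with $z_{j+1}-z_j\to0$ and cluster set $X$.

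Apply Theorem 3.4 to the piecewise affine curve with $\sigma(j)=z_j$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, the iterates have cluster set $X$. □

**Corollary 4.3.** *A constant step $r>0$ gives $x_n\to\bar x_\Omega$ in every Hilbert space, for all problems with $\Omega\ne\emptyset$, all starting points and all sequences satisfying (C1), (C2) and (C4), if and only if $r\in J$.*

**Proof.** Combine Theorems 3.2 and 3.5, taking $\alpha_n=1/n$ and $t_n=n$ in Theorem 3.5(ii). □

**Remark 4.4.** The failure in Corollary 4.1(i) needs only an arbitrarily small inconsistency. Discarding the first points of the path in Lemma 2.8 makes $\|c_0\|$ as small as we like, and every point of $C_1$ is then within $\|c_0\|$ of $K$.

## 5. Numerical Examples

**Example 5.1.** Example 5.1 of [16] has $(\mu_1,\mu_2,\mu_3)=(1,\frac12,10)$ and $r_n=1+8/n>2\mu$. Here $\kappa(1.40)<0.99$ and $\kappa(1.42)>1$, so $1.40<r_*<1.42$. Since $r_n\le1.40$ for $n\ge20$, Theorem 3.2 applies from that index on. These steps therefore work for every problem with these constants and $\Omega\neq\emptyset$, in any Hilbert space.

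**Example 5.2.** Example 5.2 of [16], computed on the line, has $\mu=\frac14$ and $r_n=1+1/n$. Thus $\inf r_n=4\mu>r_*$. By Theorem 3.5(i), the same constants and parameter sequences give $\|x_n\|\to\infty$ for a problem in the plane that has a common solution.

**Example 5.3.** Take the parameters of [16, Example 5.3]:
$$\alpha_n=\frac1n,\qquad\beta_n=\frac n{3n+1},\qquad r_n=1+\frac1n,\qquad t_n=n .$$
For them, Steps 1 and 2 of Theorem 3.4 can be replaced by a formula. On $\mathbb R^2$ let
$$T(s)(x,y)=\big(x,\ y(1+sy^4)^{-1/4}\big),$$
the gradient flow of $y^6/24$. Take $K=E=\mathbb R\times\{0\}$, $c(s)=(0,(1+s)^{-1/4})$, $c_0=(0,1)$ and $\sigma(s)=(\sin s,0)$. Then (3.5) holds. So does (3.4), because
$$a_n=\frac4{3n}\big((1+n)^{3/4}-1\big)\sim\tfrac43n^{-1/4}.$$
With $C_1=[-1,1]\times\{1\}$ and the map $\Psi$ of Step 3, Step 4 gives
$$x_n=\Big(\sin\big(\tfrac14\log n-\log\tfrac43\big),\,0\Big)+o(1)$$
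for every starting point and all $A,f,\gamma$.
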